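# LOWER CLASS TESTS FOR WEIGHTED GLIVENKO–CANTELLI DISTANCES AND FOR FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Series tests are proved which decide how small the weighted distance between the uniform empirical distribution function and its limit can be infinitely often. The first test covers every continuous nondecreasing weight lying above a multiple of $t^{1/2}(\log(e/t))^\beta$ with $\beta>\frac12$. It carries over to the maximal error in the strong law over a class of linear functions of order statistics. Further tests treat the one-sided distance, for weights above a multiple of $t^\gamma$ with $\gamma<\frac12$, and the two-sided distance for a class of weights containing $t^\gamma$ with $\frac12<\gamma<1$. The main tool, a Gaussian hitting estimate, also gives the exact order of a first passage capacity in Wiener space.

## 1. Introduction

Write $\Gamma_n$ for the empirical df, and $\xi_{n1}\le\dots\le\xi_{nn}$ for the order statistics, of the first $n$ terms of an i.i.d. sequence $\xi_1,\xi_2,\dots$ with the uniform df $I(t)=t$. By a *weight* we mean a continuous nondecreasing function $h$ on $[0,1]$ which is positive on $(0,1]$. Put

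$$\rho_h(f_1,f_2)=\sup_{0<t\le1}\frac{|f_1(t)-f_2(t)|}{h(t)},\qquad \rho_h^+(f_1,f_2)=\sup_{0<t\le1}\frac{f_1(t)-f_2(t)}{h(t)}.$$

Wellner [18] proved that $\rho_h(\Gamma_n,I)\to0$ with probability one (w.p. 1) exactly when $\int_0^1(1/h)\,dI<\infty$. His class of weights thus cannot be enlarged. We ask how far the conclusion can be sharpened: which rates does $\rho_h(\Gamma_n,I)$ fail to reach, even along a random subsequence?

Let $U$ be a Brownian bridge, and set

$$p_h(a)=P(\rho_h(U,0)\le a),\qquad p_h^+(a)=P(\rho_h^+(U,0)\le a).$$

Suppose that $a_n\downarrow0$ and that

$$h(t)\ge c\,t^{1/2}(\log(e/t))^\beta\quad\text{for some } c>0,\ \beta>\tfrac12. \tag{1}$$

Theorem 2 shows that $n^{1/2}\rho_h(\Gamma_n,I)\le a_n$ infinitely often (i.o.) w.p. 1 if and only if

$$\sum n^{-1}a_n^{-6}\,p_h(a_n) \tag{2}$$

diverges. For $\rho_h^+$, with $h\ge cI^\gamma$ for some $\gamma<\frac12$, the deciding series is

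$$\sum n^{-1}(\log a_n)^2\,p_h^+(a_n). \tag{3}$$

Nearly linear weights, the main concern of [18], behave differently. For $h=I^\gamma$ with $\frac12<\gamma<1$, Theorem 3 shows that $\rho_h(\Gamma_n,I)$ comes within a factor $1+\varepsilon_n$ of a deterministic lower bound i.o. exactly when the nonincreasing sequence $\varepsilon_n$ is not summable. Section 4 applies the two-sided tests to the strong law for functions of order statistics in [18].

The hypotheses of that strong law were later refined by van Zwet [17] and Mason [10]. As for lower bounds, Mogul'skii [12] proved that $\liminf(n\log\log n)^{1/2}\rho_1(\Gamma_n,I)=\pi/8^{1/2}$ w.p. 1. Weighted versions are due to Csáki [3] and Berthet and Shi [1]; see also Erickson [6] for Brownian motion in Banach spaces. One-sided lower limits were studied by Csáki and Shi [5]. I have not found series tests for these statistics in the literature.

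The closest earlier results are two capacity estimates for a Wiener process $W$. Khoshnevisan, Levin and Méndez-Hernández [8] proved that $\{\sup_{[0,1]}|W|\le a\}$ has capacity of order $a^{-6}\exp(-\pi^2/(8a^2))$. The exponent 6 is therefore theirs in the unweighted Gaussian case. For general $h$, only the asymptotics of $\log p_h$ are available, and our method needs nothing finer. For the passage time $\tau_1$ of $W$ to 1, Csáki, Khoshnevisan and Shi [4] placed the capacity of $\{\tau_1>\lambda\}$ between multiples of $\lambda^{-1/2}$ and $\lambda^{-1/2}(\log\lambda)^3\log\log\lambda$. Corollary 1 shows that the true order is $\lambda^{-1/2}(\log\lambda)^2$.

Below, $c$ and $C$ are positive constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. A Gaussian hitting estimate

Let $X$ be a centered Gaussian process with unit variances on a countable set $S$. Let $X_s$, $s\ge0$, be jointly Gaussian copies of $X$, each coordinate continuous in $s$, with

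$$EX_s(u)X_{s'}(u')=e^{-|s-s'|}EX(u)X(u').$$

For a function $b$ on $S$ put $Q(b)=P(X\le b\text{ on }S)$. For a finite set $\tau\subset S$ put

$$S_\tau=\{u\in S:\operatorname{Var}(X(u)\mid X(v),\,v\in\tau)\ge\tfrac12\}.$$

**ASSUMPTION 1.** We have $b>0$, $Q(b)>0$, $\Lambda\ge1$ and $M\ge1$, and there are $r_1,r_2>0$ such that

$$Q(b-r_1(1+b))\ge e^{-M\Lambda r_1}Q(b), \tag{4}$$

$$Q(b+r_21_{S_\tau})\ge e^{\Lambda r_2/M}Q(b)\quad\text{for every }\tau\text{ with at most three points}. \tag{5}$$

**THEOREM 1.** *Under Assumption 1, with constants depending only on $M$,*

$$P(X_0\le b,\ X_s\le b)\le C\,Q(b)\,[(1+\Lambda^2s)^{-2}+\Lambda^{-2}],\qquad s\ge0, \tag{6}$$

*and*

$$P(X_s\le b\text{ for some }s\in[0,1])\asymp\Lambda^2Q(b). \tag{7}$$

**PROOF.** For a finite set $S'\subset S$ let $Q'(f)=P(X\le f\text{ on }S')$, so that $Q'\ge Q$. Take $S'$ so large that

$$\log[Q'(b)/Q(b)]\le\min\{1,\ M\Lambda r_1,\ \Lambda r_2/(2M)\}.$$

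Marginals of log-concave functions are log-concave (Prékopa [15]), so $\log Q'$ is concave. It is also nondecreasing, and finite near $b$. A supergradient at $b$ is therefore a nonnegative measure $\nu$ on $S'$ satisfying

$$Q'(b+f)\le Q'(b)\exp\Big(\int f\,d\nu\Big)\quad\text{for all }f. \tag{8}$$

Comparison with (4) and (5) gives

$$\int(1+b)\,d\nu\le2M\Lambda,\qquad \nu(S_\tau)\ge\Lambda/(2M)\quad\text{for }|\tau|\le3. \tag{9}$$

We first prove (6). Let $Y,Z$ be independent copies of $X$, and define $\theta\in[0,\pi/4)$ by $\cos2\theta=e^{-s}$. The pair $(X_0,X_s)$ has the law of the pair $Y\cos\theta\pm Z\sin\theta$. Both members lie below $b$ exactly when $Y\le b\sec\theta-|Z|\tan\theta$. Since $\sec\theta-1\le\theta^2$ and $\tan\theta\ge\theta$, conditioning on $Z$ and using (8) and (9) yields

$$P(X_0\le b,X_s\le b)\le e\,Q(b)\,e^{2M\Lambda\theta^2}\,E\exp\Big(-\theta\int|Z|\,d\nu\Big). \tag{10}$$

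Independently of $Z$, choose points $u_1,\dots,u_4$ in turn, drawing $u_i$ from the normalized restriction of $\nu$ to $S_{\{u_1,\dots,u_{i-1}\}}$. By (9), the law of each $u_i$ is at most $(2M/\Lambda)\nu$. Hence, with $E'$ denoting expectation over these points,

$$\int|Z|\,d\nu\ge\frac{\Lambda}{8M}\,E'\sum_{i=1}^4|Z(u_i)|.$$

Given the points, the successive conditional variances of $Z(u_1),\dots,Z(u_4)$ are at least $\frac12$, so their joint density is at most 1. By Jensen's inequality, the expectation in (10) is at most

$$\Big(\int_{-\infty}^\infty e^{-\theta\Lambda|z|/(8M)}\,dz\Big)^4=\Big(\frac{16M}{\theta\Lambda}\Big)^4.$$

For $s\le1/\Lambda$ we have $\theta^2\asymp s$. Together with the trivial bound $Q(b)$, this gives (6) in that range, and the bound $C\Lambda^{-2}Q(b)$ at $s=1/\Lambda$. The left side of (6) is nonincreasing in $s$, because its Hermite expansion is $\sum c_k^2e^{-ks}$. This proves (6).

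Let $\ell$ be the Lebesgue measure of $\{s\in[0,1]:X_s\le b\}$. Then $E\ell=Q(b)$, while $E\ell^2\le C\Lambda^{-2}Q(b)$ by (6). The lower bound in (7) follows from $P(\ell>0)\ge(E\ell)^2/E\ell^2$.

For the upper bound write $X_s(u)=\langle x_s,e_u\rangle$ for $u\in S'$. Here the $e_u$ are unit vectors and $x_s$ is a standard stationary Ornstein–Uhlenbeck process in a Euclidean space. We use the Dirichlet principle ([7], Sections 2.1 and 4.2): if $\zeta$ is the entrance time of $x_s$ into an open set, and $f$ is a Lipschitz function which is at least 1 on that set, then

$$Ee^{-\zeta}\le E[f(x_0)^2+|\nabla f(x_0)|^2].$$

The function $m(x)=\max_{u\in S'}(\langle x,e_u\rangle-b(u))$ has Lipschitz constant 1. Take the open set $\{m<1/\Lambda\}$ and $f=\min\{1,(2-\Lambda m)^+\}$. The probability in (7) is then at most

$$e(1+\Lambda^2)\,Q'(b+2/\Lambda)\le C\Lambda^2Q(b),$$

by (8) and (9). $\square$

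**REMARK 1.** Test functions and second moments are the standard ways of bounding a capacity. The additional point is that one measure $\nu$ controls both bounds. Inequality (10) was suggested by the familiar log-concavity of $v\mapsto\operatorname{vol}(K\cap(K+v))$ for a convex body $K$.

From now on $V$ is the continuous centered Gaussian process on the line with covariance $e^{-|u-u'|}$. By the Markov property,

$$\operatorname{Var}(V(u)\mid V(v),\ |v-u|\ge1)=\tanh1>\tfrac12. \tag{11}$$

**LEMMA 1.** *Let $X=V$ on the rationals $S$ of an interval, and let $b>0$ and $\kappa\ge1$. Suppose that $Q(b)\le e^{-\Lambda/\kappa}$, and that $b\ge2|k|+1$ on $S\cap[k,k+1)$ for all but at most $\kappa\Lambda$ integers $k$. If $\Lambda\ge\Lambda_0(\kappa)$, then Assumption 1 holds with some $M=M(\kappa)$, and $Q(b)\ge e^{-M\Lambda}$.*

**PROOF.** Put $q(x)=P(\sup_{[0,1]}V\le x)$, which is positive for every real $x$. The supremum is integrable, so $c_0=\prod_{k\in\mathbb Z}q(|k|)>0$. Since the correlations are positive, Slepian's inequality [16] gives $Q(f)\ge\prod q(x_k)$ whenever $f\ge x_k$ on each $S\cap[k,k+1)$. Thus

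$$Q(b)\ge Q((b-1)/2)\ge c_0\,q(-\tfrac12)^{\kappa\Lambda}.$$

This proves the last assertion, and also (4) with $r_1=\frac12$.

Choose $r_2>0$ with $q(r_2)^\kappa\ge e^{-1/(4\kappa)}$. By (11), $S\setminus S_\tau$ meets at most nine of the unit intervals. For large $\Lambda$ we obtain

$$Q(b+r_21_{S_\tau})\ge c_0\,q(0)^9e^{-\Lambda/(4\kappa)}\ge e^{\Lambda/(2\kappa)}Q(b),$$

which gives (5). $\square$

The Fukushima–Malliavin capacity of a set of paths is the probability that the stationary Ornstein–Uhlenbeck process in Wiener space visits the set before an independent exponential time.

**COROLLARY 1.** *As $\lambda\to\infty$, $\operatorname{Cap}\{\tau_1>\lambda\}\asymp\lambda^{-1/2}(\log\lambda)^2$.*

**PROOF.** By stationarity, the capacity is comparable to the probability of a visit during $[0,1]$. The event lies between the events $\{\sup_{[0,\lambda]}W\le y\}$ for $y=\frac12$ and $y=1$. For either one, take $V(u)=e^{-u}W(e^{2u})$ and $b(u)=ye^{-u}$ on $u\le\frac12\log\lambda$. Then $Q(b)\asymp\lambda^{-1/2}$. Lemma 1 applies with $\Lambda=\log\lambda$, and (7) finishes the proof. $\square$

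## 3. Lower bounds in the Glivenko–Cantelli theorem

**THEOREM 2.** *Let $h$ be a weight and let $0<a_n\downarrow0$.*

(A) *If (1) holds, then $P(n^{1/2}\rho_h(\Gamma_n,I)\le a_n\text{ i.o.})$ is 0 when (2) converges and 1 when it diverges.*

(B) *If $h\ge cI^\gamma$ for some $c>0$ and $0\le\gamma<\frac12$, then $P(n^{1/2}\rho_h^+(\Gamma_n,I)\le a_n\text{ i.o.})$ is 0 when (3) converges and 1 when it diverges. The same holds for $\rho_h^+(I,\Gamma_n)$.*

**PROOF.** We treat both parts together, with the notation

$$\begin{aligned}
R(f)&=\rho_h(f,0),& p&=p_h,& \Lambda(a)&=a^{-3},& d&=3&&\text{in (A)},\\
R(f)&=\rho_h^+(f,0),& p&=p_h^+,& \Lambda(a)&=\log(1/a),& d&=2&&\text{in (B)}.
\end{aligned}$$

*Step 1: Assumption 1.* Let $\sigma(t)=[t(1-t)]^{1/2}$. In the variable $u=\frac12\log(t/(1-t))$, the process $U/\sigma$ is $V$. In (A) take $S=\mathbb Q\times\{+,-\}$ and $X(u,\pm)=\pm V(u)$. In (B) take $S=\mathbb Q$ and $X=V$. With $b=ah/\sigma$ we have $Q(b)=p(a)$.

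We claim that for small $a$, Assumption 1 holds with $\Lambda=\Lambda(a)$ and $M$ independent of $a$, and that

$$\Lambda(a)^2\asymp[\log(1/p(a))]^d. \tag{12}$$

For (A) we use the small deviation theorem of Mogul'skii [11] and Berthet and Shi [1]. If $f$ is continuous and positive on $(0,1]$, is nondecreasing near 0, and has $\int f^{-2}dI<\infty$, then

$$\lim_{a\downarrow0}a^2\log P(|W|\le af\text{ on }(0,1])=-\frac{\pi^2}{8}\int_0^1f^{-2}\,dI. \tag{13}$$

The same limit holds for $U$. Indeed, write $W=U+W(1)I$ with independent terms, and note that $c_f=\inf f/I>0$. Anderson's inequality and independence give, for $\varepsilon>0$,

$$P(|W|\le af)\le P(|U|\le af)\le\frac{P(|W|\le(1+\varepsilon)af)}{P(|W(1)|\le\varepsilon c_fa)}.$$

Condition (1) makes $\int h^{-2}dI$ finite, so (12) follows.

Since $b\ge ca$, a small fixed $\varepsilon$ and $r_1=\varepsilon a$ give $r_1(1+b)\le b/2$. The left side of (4) is then at least $p(a/2)\ge\exp(-Ca^{-2})$, which proves (4).

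For $1\le i\le4$ choose a nonzero continuous $f_i$ with $0\le f_i\le\sigma$, supported where $4i\le u\le4i+1$. By (11), for each $\tau$ with at most three points, one of these four intervals has all its indices in $S_\tau$. For that $i$ and small $a$, (13) gives

$$Q(b+a1_{S_\tau})\ge P(|U|\le a(h+f_i))\ge\exp(ca^{-2})\,p(a).$$

This is (5) with $r_2=a$.

For (B) we have $b(u)\ge ca\,e^{(1-2\gamma)|u|}$ and

$$p(a)\le P(\sup U\le ah(1))\le2h(1)^2a^2. \tag{14}$$

Lemma 1 therefore proves the claim.

In both parts $\log p$ is finite and concave, and $p(0+)=0$. Hence $p$ is continuous, and strictly increasing near 0. The slopes of $\log p$ over $[a-a^3,a]$ and $[a,a+a^3]$ are at most its slope over $[a/2,a]$, which is $O(a^{-3})$ by (12). Consequently

$$p(a\pm a^3)\asymp p(a). \tag{15}$$

*Step 2: approximation.* Let $U_n=n^{1/2}(\Gamma_n-I)$. By Komlós, Major and Tusnády [9], we may assume that there is a Kiefer process $K(x,t)=W(x,t)-tW(x,1)$, with $W$ now a Wiener sheet, such that $\tilde U_n=n^{-1/2}K(n,\cdot)$ satisfies

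$$\sup|U_n-\tilde U_n|=O(n^{-1/2}\log^2n)\quad\text{w.p. 1}.$$

Thus $|U_n-\tilde U_n|/h=O(n^{-1/4}\log^2n)$ uniformly for $t\ge n^{-1/2}$.

For smaller $t$ we bound the processes separately. Csáki [2] proved that for every $\beta'>\frac12$,

$$\sup|U_n|/\sigma=O((\log n)^{\beta'})\quad\text{w.p. 1}. \tag{16}$$

Also, by [14], the probability that $|W|$ exceeds $y$ on $[0,x]\times[0,t]$ is at most $4P(|W(x,t)|>y)$. Hence

$$P\Big(\sup_{x\le e^k,\ t\le e^{-j}}|K(x,t)|>j^{1/2}e^{(k-j)/2}\Big)\le Ce^{-j/8},$$

and these bounds are summable over $k\ge1$, $j\ge k/4$. It follows that w.p. 1, uniformly for $t\le n^{-1/2}$,

$$|U_n(t)|+|\tilde U_n(t)|=O\big(t^{1/2}(\log(e/t))^{\beta'}\big). \tag{17}$$

Taking $\beta'<\beta$ in (A), we find $\eta>0$ such that w.p. 1

$$|R(U_n)-R(\tilde U_n)|=\begin{cases}O((\log n)^{-\eta})&\text{in (A)},\\ O(n^{-\eta})&\text{in (B)}.\end{cases} \tag{18}$$

The processes $e^{-s}K(e^{2s},\cdot)/\sigma$ furnish the family $X_s$ of Section 2. Sample size $n$ corresponds to $s=\frac12\log n$.

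*Step 3: convergence.* Put $p_n=p(a_n)$ and $\omega(x)=x(\log(1/x))^d$, a function which increases near 0. Call $\{n:e^{2k}\le n<e^{2k+2}\}$ the $k$th block, and put $\alpha_k=a_{\lceil e^{2k}\rceil}$. On this block $\alpha_{k+1}\le a_n\le\alpha_k$. By (12) and monotonicity, the series of the theorem converges or diverges together with each of

$$\sum\omega(p_n)/n,\qquad \sum\omega(p(\alpha_k)).$$

Suppose that they converge. Raising $p_n$ to $p_n\vee(\log n)^{-2}$ preserves convergence, so we may assume $p_n\ge(\log n)^{-2}$. Then $\alpha_k\ge c(\log k)^{-1/2}$ in (A), by (12), and $\alpha_k\ge c/k$ in (B), by (14). Thus (18) shows that w.p. 1, for large $k$,

$$|R(U_n)-R(\tilde U_n)|\le\alpha_{k+1}^3\quad\text{throughout the }k\text{th block}. \tag{19}$$

By (7), (12) and (15), the probability that $R(\tilde U_n)\le\alpha_k+\alpha_k^3$ somewhere in that block is at most $C\omega(p(\alpha_k))$. The Borel–Cantelli lemma proves this half.

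*Step 4: divergence.* Lowering $p_n$ to $p_n\wedge(\log n)^{-1}$ preserves divergence. This is clear if only finitely many terms change. Otherwise, at each large changed index $n$, the new partial sum is at least $c\,\omega(1/\log n)\log n$, which tends to infinity.

By Step 3, the level corresponding to $(\log n)^{-2}$ is reached only finitely often. We may therefore assume that

$$(\log n)^{-2}\le p_n\le(\log n)^{-1}$$

for large $n$. In particular, (19) still holds.

Let $z_k=\alpha_{k+1}-\alpha_{k+1}^3$, $P_k=p(z_k)$ and $\Lambda_k=\Lambda(z_k)$. For large $k$,

$$ck^{-2}\le P_k\le k^{-1},\qquad \Lambda_k^2\asymp(\log k)^d,$$

and $\sum\Lambda_k^2P_k=\infty$. In the $k$th block select $\lceil\Lambda_k^2\rceil$ integers whose logarithms are at least $c\Lambda_k^{-2}$ apart. Let $N_k$ count the selected $n$ with $R(\tilde U_n)\le z_k$. Then $EN_k\asymp\Lambda_k^2P_k$, and (6) gives

$$EN_k^2\le C\,EN_k,\qquad EN_kN_{k+1}\le C(EN_k+EN_{k+1}).$$

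For more distant blocks we use Nelson's inequality [13]. If $A$ and $A'$ are determined by $X_s$ and $X_{s'}$ respectively, and $r=e^{-|s-s'|}$, then

$$P(A\cap A')\le[P(A)P(A')]^{1/(1+r)}.$$

If $l-k>1+\log l$, then $r\le1/l$ for times in blocks $k$ and $l$. Since $(P_kP_l)^{-1/l}$ is bounded, $EN_kN_l\le C\,EN_k\,EN_l$. If $2\le l-k\le1+\log l$, then $r\le1/e$, and

$$EN_kN_l\le C(\log l)^{2d}(kl)^{-2/3}.$$

The sum of the last bounds over all such pairs is finite.

Thus, for a large fixed $k_0$, the sums $\Sigma_m=\sum_{k=k_0}^mN_k$ satisfy $E\Sigma_m\to\infty$ and $E\Sigma_m^2=O((E\Sigma_m)^2)$. By the Paley–Zygmund inequality, $\sum N_k=\infty$ with positive probability. In view of (19), $R(U_n)\le a_n$ i.o. with positive probability. The Hewitt–Savage law raises this probability to one.

For $\rho_h^+(I,\Gamma_n)$, replace $U_n$ and $K$ by their negatives. $\square$

On the probability scale, the boundary does not depend on the weight.

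**COROLLARY 2.** *Under (1),*

$$p_h\big(n^{1/2}\rho_h(\Gamma_n,I)\big)\le(\log n)^{-1}(\log\log n)^{-y}\quad\text{i.o. w.p. 1}$$

*if and only if $y\le4$. Under the hypothesis of* (B), *the corresponding statement for $p_h^+$ and $\rho_h^+$ holds if and only if $y\le3$.*

**PROOF.** Here $\omega(p_n)/n\asymp(\log\log n)^{d-y}/(n\log n)$. $\square$

For nearly linear weights, the smallest observation determines the answer.

**THEOREM 3.** *Let $h$ be a weight with $h/I^{\gamma_1}$ nondecreasing and $h/I^{\gamma_2}$ nonincreasing, where $\frac12<\gamma_1\le\gamma_2\le1$. Put $m_n=[2n\,h(1/(2n))]^{-1}$, and let $0<\varepsilon_n\downarrow0$. Then $\rho_h(\Gamma_n,I)\ge m_n$ for every sample from $(0,1)$. Moreover:*

(A) *If $\sum\varepsilon_n=\infty$, then $\rho_h(\Gamma_n,I)\le(1+\varepsilon_n)m_n$ i.o. w.p. 1.*

(B) *If $\sum\varepsilon_n<\infty$ and $\gamma_2<1$, then w.p. 1 this happens only finitely often.*

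**PROOF.** Put $x=2n\xi_{n1}$. If $x\ge1$, letting $t\uparrow\xi_{n1}$ gives $\rho_h(\Gamma_n,I)\ge x^{1-\gamma_2}m_n$. If $x\le1$, taking $t=\xi_{n1}$ gives $\rho_h(\Gamma_n,I)\ge(2-x)m_n$. This proves the deterministic bound.

When $\gamma_2<1$, these inequalities also show that $\rho_h(\Gamma_n,I)\le(1+\varepsilon_n)m_n$ forces $|x-1|\le C\varepsilon_n$. The density of $x$ is at most $\frac12$, so (B) follows from the Borel–Cantelli lemma.

For (A) we may replace $\varepsilon_n$ by $\varepsilon_n\wedge n^{-1}$; by Cauchy condensation the sum still diverges. Define

$$D_n=\{1\le2n\xi_{n1}\le1+\varepsilon_n\},$$

$$D_n'=D_n\cap\{n|\Gamma_n(t)-t|\le\tfrac12(2nt)^{\gamma_1}\text{ for all }t\ge\xi_{n1}\}.$$

On $D_n'$ the ratio $|\Gamma_n-I|/h$ is at most $m_n$ for $t\ge\xi_{n1}$. For smaller $t$ it is at most $\xi_{n1}/h(\xi_{n1})\le(1+\varepsilon_n)m_n$. So it suffices to study the events $D_n'$.

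The intervals to which the $D_n$ confine the minimum are disjoint. For $j<n$, the event $D_j\cap D_n$ thus requires one of $\xi_{j+1},\dots,\xi_n$ to fall in an interval of length $\varepsilon_n/(2n)$. Hence

$$P(D_n')\le\varepsilon_n/2,\qquad P(D_j'\cap D_n')\le\varepsilon_j\varepsilon_n/4. \tag{20}$$

Next fix $k$, and consider the part of $D_n$ on which

$$n\xi_{ni}\in[i-\tfrac12,i-\tfrac13]\quad\text{for }2\le i\le k,\qquad n\xi_{n,k+1}>k.$$

For large $n$ its probability is

$$\frac{n!}{(n-k)!}\,\frac{\varepsilon_n}{2n}\,(6n)^{1-k}(1-k/n)^{n-k}\ge c_k\varepsilon_n.$$

On this event $n|\Gamma_n-I|$ is at most $\frac12$ on $[\xi_{n1},1/n]$ and at most $\frac23<2^{\gamma_1-1}$ on $[1/n,k/n]$. The inequality defining $D_n'$ therefore holds up to $k/n$.

Conditionally, the remaining $N=n-k$ points form a uniform sample from $(k/n,1)$. For a uniform empirical df,

$$P\Big(\sup_{v\le v_0}N|\Gamma_N(v)-v|>y\Big)\le CNv_0/y^2.$$

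This follows from Doob's inequality for $(\Gamma_N-I)/(1-I)$ on $[0,\frac12]$ and from symmetry. Apply it to the rescaled remaining points on the ranges $2^jk\le nt\le2^{j+1}k$, $j\ge0$. The conditional probability of a violation beyond $k/n$ is at most $C\sum_j(2^jk)^{1-2\gamma_1}$, which is less than $\frac12$ for a large fixed $k$.

Consequently $P(D_n')\ge c\varepsilon_n$ for large $n$. With (20), the Paley–Zygmund inequality gives $P(D_n'\text{ i.o.})>0$, and the Hewitt–Savage law completes the proof. $\square$

**REMARK 2.** Theorems 2 and 3 do not exhaust Wellner's class. For instance, they omit $h=I^{1/2}$ and weights which oscillate across $I^{1/2}$ near 0.

## 4. A lower bound for functions of order statistics

Let $g$ be left continuous and of bounded variation on $(0,1)$. Given scores $c_{n1},\dots,c_{nn}$, let $J_n$ equal $c_{ni}$ on $((i-1)/n,i/n]$, and put

$$T_n=n^{-1}\sum_{i=1}^nc_{ni}\,g(\xi_{ni}),\qquad \mu_n=\int_0^1J_ng\,dI.$$

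The proof in [18] that $T_n-\mu_n\to0$ rests on a bound $|J_n|\le B$ and on finiteness of an integral $\int Bh\,d|g|$. Take $B=I^{-b_1}$ with $0\le b_1<1$. For a weight $h$, let

$$\Delta_n=\sup\Big\{|T_n-\mu_n|:\ |J_n|\le B,\ \int Bh\,d|g|\le1\Big\}.$$

This is the smallest error bound valid for the whole class at once.

**THEOREM 4.** *If $b_1=0$, then $\Delta_n=\rho_h(\Gamma_n,I)$, so Theorems 2*(A) *and 3 apply to $\Delta_n$ under their respective hypotheses. If $0<b_1<1$, (1) holds and $0<a_n\downarrow0$, then $P(n^{1/2}\Delta_n\le a_n\text{ i.o.})$ is 0 when (2) converges and 1 when it diverges.*

**PROOF.** As in [18], we integrate by parts. Substituting $g(x)=g(1-)-\int_{[x,1)}dg$ gives

$$T_n-\mu_n=-\int\Big(\int_t^{\Gamma_n(t)}J_n\,dI\Big)\,dg(t).$$

The largest admissible score function is $B_n(v)=B(\lceil nv\rceil/n)$. Taking this choice, and letting $g$ have a single jump, shows that

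$$\Delta_n=\sup_{0<t<1}\frac{\big|\int_t^{\Gamma_n(t)}B_n\,dI\big|}{B(t)h(t)}. \tag{21}$$

This proves the first assertion.

In general $|\int_t^yB\,dI|\le B(t)|y-t|/(1-b_1)$. By (1) and (17), the range $t\le n^{-1/2}$ therefore contributes $O((\log n)^{-\eta})$ w.p. 1 to both $n^{1/2}\Delta_n$ and $\rho_h(U_n,0)$.

For $t\ge n^{-1/2}$, (16) gives $B_n(v)/B(t)=1+O(n^{-1/5})$, uniformly for $v$ between $t$ and $\Gamma_n(t)$. It also gives $\rho_h(U_n,0)=O(\log n)$. Hence (21) yields

$$n^{1/2}\Delta_n-\rho_h(U_n,0)=O((\log n)^{-\eta})\quad\text{w.p. 1}.$$

Thus (18) holds with $n^{1/2}\Delta_n$ in place of $R(U_n)$. Since $\Delta_n$ is symmetric in the observations, Steps 3 and 4 of the proof of Theorem 2 apply unchanged. $\square$

We close with three explicit cases.

**EXAMPLE 1.** For $h\equiv1$, Kolmogorov's formula gives $p_h(a)\sim(2\pi)^{1/2}a^{-1}\exp(-\pi^2/(8a^2))$. Hence

$$n^{1/2}\sup|\Gamma_n-I|\le\pi\,[8(\log\log n+y\log\log\log n)]^{-1/2}\quad\text{i.o. w.p. 1}$$

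if and only if $y\le\frac92$. The lower limit in [12] does not distinguish between these sequences.

**EXAMPLE 2.** For $h\equiv1$ we have $p_h^+(a)=1-\exp(-2a^2)$. Hence

$$\sup(\Gamma_n-I)\le(n\log n)^{-1/2}(\log\log n)^{-y}\quad\text{i.o. w.p. 1}$$

if and only if $y\le\frac32$.

**EXAMPLE 3.** Let $b_1=0$ and $h=I^{1-\delta/2}$ with $0<\delta<1$. Near 0 this is the weight in Assumption 1 of [18]. Then $\Delta_n\ge(2n)^{-\delta/2}$ always, and

$$\Delta_n\le(2n)^{-\delta/2}\Big(1+\frac1{n(\log n)^y}\Big)\quad\text{i.o. w.p. 1}$$

if and only if $y\le1$. Thus a random sample is, infinitely often, within a factor $1+1/(n\log n)$ of the best possible configuration of $n$ points.
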